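# On Roy's identity and the choice of a utility index

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the nondegeneracy hypotheses behind Roy's identity, and behind the equality of Clarke and Greenberg-Pierskalla differentials, can be met by changing the utility index. For a Baire generic continuous, convex and monotone preference over two or more goods they fail almost everywhere. Under every index, the hypothesis of Roy's identity holds for at most one price direction at each utility level. Under every continuous index, all strictly positive bundles are Clarke critical. This failure is compatible with real analytic indifference surfaces. On the positive side, we find an index that is optimal up to null sets. It yields Roy's identity almost everywhere when demand is single-valued and the length of Engel curves is locally integrable.

## 1 Introduction

Roy's identity, which goes back to Antonelli [1] and Roy [16], recovers demand from the gradient of indirect utility. Cerreia-Vioglio, Maccheroni, Marinacci and Montrucchio [2] obtain it by comparing the Greenberg-Pierskalla differential, which is ordinal, with cardinal differentials such as those of Gateaux and Clarke. Each comparison has a nondegeneracy hypothesis. Roy's identity needs a differentiable indirect utility with nonzero marginal utility of wealth. The equality between the Greenberg-Pierskalla superdifferential of a continuous quasiconcave function $g$ and the closed cone generated by its Clarke superdifferential is proved when $0\notin\partial_Cg(x)\neq\emptyset$. These hypotheses depend on the utility index, which the modeler is free to choose. Our purpose is to determine how much this freedom can achieve.

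One might expect a lot. Every indirect utility is differentiable almost everywhere. Moreover, if demand is single-valued, the money metric based on a price $p$ gives Roy's identity at $p$ for all wealth levels, so it serves one price direction at each utility level. Our main result, Theorem 1, shows that for a generic continuous, convex and monotone preference on $\mathbb R^n_+$, with $n\ge2$, no index serves two price directions at any level. All representations have zero gradient almost everywhere, and no continuous one satisfies the Clarke hypothesis at any strictly positive bundle. Theorem 2 shows that a dense set of these preferences have real analytic indifference surfaces, together with a demand that has any prescribed concave modulus of continuity weaker than Lipschitz.

Section 5 gives the positive results. For every preference in our class, Theorem 3 shows that the average money metric satisfies Roy's identity wherever any index does, up to a null set. This gives a necessary and sufficient ordinal condition for the identity to hold almost everywhere under some index. Theorem 4 verifies the condition for single-valued demands whose Engel curves have locally integrable length. Theorem 5 treats strictly convex preferences with interior demand and no Giffen good. For them, every money metric gives Roy's identity almost everywhere and meets the Clarke hypothesis at all strictly positive bundles.

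### 1.1 Related literature

Debreu [5] and Rockafellar [15] give conditions on a preference for the existence of a smooth utility, and Crouzeix [4] relates the differentiability of direct and indirect utility. It is known that smoothness of the individual indifference sets is weaker than Debreu's smoothness (Neilson [14]). These works concern regularity at all points. Theorems 1 and 2 show that regularity may be unattainable even at two points of one indifference surface, on all surfaces at once. We know of no earlier result of this kind.

The classical positive results assume that demand is Lipschitz, at least in wealth: see Hurwicz and Uzawa [8], Mas-Colell [11] and, more recently, Hosoya [7]. In that case money metrics solve a differential equation with a Lipschitz flow. Theorem 4 replaces the Lipschitz bound with an integral bound on variation, while Theorem 2 shows that no weaker modulus of continuity can replace it.

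Our construction uses the mechanism of Katok's example (see Milnor [13]), a foliation of the square by analytic curves built from mutually singular Bernoulli measures. Bending those curves would already give a convex example for the almost everywhere statement, with two goods and on a bounded region. To treat every level, every dimension and every modulus, and to obtain genericity, we use products with unbounded and increasingly sparse biases.

Genericity has a one-dimensional precedent in Zamfirescu [18], but there a change of index removes the singularity. Lemma 4 is a form of the approximation theorems of Kannai [9] and Mas-Colell [10]. The averaging in Theorem 3 is akin to the treatment of dominated families by Halmos and Savage [6].

## 2 Preliminaries

Throughout, $n\ge2$, $\mathbf 1=(1,\dots,1)$, and $\mathbf 1_i$ is the $i$-th unit vector. We write $x\gg y$ if $x_i>y_i$ for all $i$, and set $\Delta=\{p\gg0:\sum_ip_i=1\}$. "Null" and "almost every" refer to Lebesgue measure unless another measure is named.

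### 2.1 Preferences and indexes

Let $\mathcal U$ be the set of continuous quasiconcave functions $u:\mathbb R^n_+\to\mathbb R$ such that
$$x\gg y\implies u(x)>u(y)\qquad\text{and}\qquad u(t\mathbf 1)=t\quad\forall t\ge0.$$
Each continuous, convex and monotone preference has exactly one representation in $\mathcal U$, with which we identify it. An *index* is a strictly increasing function $f:\mathbb R_+\to\mathbb R$, continuous or not. The representations of the preference are the functions $f\circ u$.

We endow $\mathcal U$ with the topology of uniform convergence on compact sets. It is a Baire space. Indeed, the nondecreasing quasiconcave functions with $u(t\mathbf 1)=t$ form a closed subset of $C(\mathbb R^n_+)$. Within it, $\mathcal U$ is defined by the countably many open conditions $u(x+\mathbf 1/k)>u(x)$ on $[0,k]^n$.

A *budget* is a pair $(p,w)$ with $p\gg0$ and $w>0$. The indirect utility $v(p,w)$ and the demand $d(p,w)$ are the maximum and the set of maximizers of $u$ on $\{x\ge0:\langle x,p\rangle\le w\}$. Under the index $f$, the indirect utility is $f\circ v$. We use the following standard facts.

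1. The correspondence $d$ is upper hemicontinuous and compact-valued, and demanded bundles exhaust the budget.
2. The map $v(p,\cdot)$ is an increasing homeomorphism of $\mathbb R_+$. Its inverse is the expenditure function $e(p,t)=\min\{\langle x,p\rangle:u(x)\ge t\}$. The index $e(p,\cdot)$ is the *money metric* at $p$ (Samuelson [17]).
3. The function $e(\cdot,t)$ is concave and positively homogeneous, and each element of $d(p,e(p,t))$ is a supergradient of it at $p$.
4. For $a\in\Delta$, the map $\lambda\mapsto u(\lambda a)$ is an increasing homeomorphism of $\mathbb R_+$. We denote its inverse by $r(a,\cdot)$.
5. The numbers $v(p,w)$ and $u(\lambda a)$, hence also $e(p,t)$ and $r(a,t)$, depend jointly continuously on $u$ and on their arguments.

A function on an open orthant that is monotone in each variable is Fréchet differentiable almost everywhere (Chabrillac and Crouzeix [3], after a logarithmic change of variables). This applies to $f\circ u$ and $f\circ v$.

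### 2.2 Clarke and Greenberg-Pierskalla

Let $g:\mathbb R^n_{++}\to\mathbb R$ be continuous and quasiconcave. As in [2], set
$$g^\downarrow(x;y)=\lim_{\varepsilon\downarrow0}\ \liminf_{x'\to x,\ \tau\downarrow0}\ \sup_{\|y'-y\|<\varepsilon}\frac{g(x'+\tau y')-g(x')}{\tau},$$
$$\partial_Cg(x)=\{\xi:\langle y,\xi\rangle\ge g^\downarrow(x;y)\ \text{for all } y\},$$
$$\partial_{GP}g(x)=\{\xi:\ y\gg0\text{ and }\langle y,\xi\rangle\le\langle x,\xi\rangle\implies g(y)\le g(x)\}.$$
We call $x$ *Clarke critical* if $0\in\partial_Cg(x)$. By [2, Theorem 1], if $0\notin\partial_Cg(x)\ne\emptyset$, then $\partial_{GP}g(x)\cup\{0\}$ is the closed cone generated by $\partial_Cg(x)$. By [2, Corollary 1], if $g$ is Lipschitz around a point $x$ that is not Clarke critical, then
$$\partial_{GP}g(x)=\{\lambda\xi:\lambda>0,\ \xi\in\partial_Cg(x)\}.\tag{1}$$

### 2.3 Roy points

**Definition 1** *A budget $(p,w)$ is a* Roy point *of the index $f$ if $f\circ v$ is Gateaux differentiable at $(p,w)$ and $\partial_w(f\circ v)(p,w)\neq0$. The set of Roy points is denoted by $R(f)$.*

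This is the hypothesis of [2, Propositions 4 and 5]. For $x\in d(p,w)$, the map $q\mapsto f(v(q,\langle x,q\rangle))$ is minimized at $p$. So, at any point of Gateaux differentiability,
$$\nabla_p(f\circ v)(p,w)=-x\,\partial_w(f\circ v)(p,w).\tag{2}$$
At a Roy point, (2) determines $x$ and is Roy's identity.

Let $A_p(f)$ be the Borel set of levels $t>0$ at which the limit
$$D_pf(t)=\lim_{s\to t}\frac{f(s)-f(t)}{e(p,s)-e(p,t)}$$
exists in $(0,\infty)$. Note that $D_pf(t)=\partial_w(f\circ v)(p,e(p,t))$.

**Lemma 1** *A budget $(p,w)$ belongs to $R(f)$ if and only if $d(p,w)$ is a singleton and $v(p,w)\in A_p(f)$.*

**Proof** Necessity follows from (2). Conversely, let $d(p,w)=\{x\}$. For a budget $(q,y)$, put $s=v(q,y)$ and $m(q,y)=e(p,s)$. Pick $x'\in d(q,y)$ and $x''\in d(p,m(q,y))$. These are supergradients of $e(\cdot,s)$ at $q$ and at $p$, and $e(q,s)=y$. Thus
$$\langle x',q-p\rangle\le y-m(q,y)\le\langle x'',q-p\rangle.$$
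As $(q,y)\to(p,w)$, both $x'$ and $x''$ tend to $x$. Hence $m$ is Fréchet differentiable at $(p,w)$, with gradient $(-x,1)$. Since $f\circ v=f(v(p,\cdot))\circ m$, the chain rule completes the proof. ∎

The next fact is known (cf. [12]). We include its short proof.

**Lemma 2** *Demand is a singleton at almost every budget.*

**Proof** For $\zeta\in\mathbb Q^n$, let $N_\zeta$ be the set of budgets at which there are $x,x'\in d(p,w)$ with $\langle x,\zeta\rangle>0>\langle x',\zeta\rangle$. These sets are $\sigma$-compact. Distinct demanded bundles are linearly independent, so the sets $N_\zeta$ cover all budgets with multivalued demand.

Suppose that $(p,w)$ and $(p+\tau\zeta,w)$, with $\tau>0$, both belong to $N_\zeta$. At each of them some demanded bundle costs less than $w$ at the other price. Each budget then gives strictly more utility than the other, which is absurd. By Fubini's theorem, $N_\zeta$ is null. ∎

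Let $\nu_f$ and $\mu_p$ be the Stieltjes measures of $f$ and $e(p,\cdot)$ on $(0,\infty)$. Thus $\mu_p$ is the image of Lebesgue measure under $v(p,\cdot)$. By Lebesgue's theorem applied to $f(v(p,\cdot))$, the limit $D_pf$ exists and is finite $\mu_p$-almost everywhere, and it is the density of the $\mu_p$-absolutely continuous part of $\nu_f$. Therefore
$$\mu_p|_{A_p(f)}\ll\nu_f\qquad\text{and}\qquad\mu_p|_{A_p(f)^c}\perp\nu_f,\tag{3}$$
where, between measures, $\ll$ denotes absolute continuity. The set of budgets with $v(p,w)\in A_p(f)$ is Borel, since by monotonicity the limit can be taken along rational increments of wealth. By the two lemmas, it differs from $R(f)$ by a null set.

## 3 Main result

**Definition 2** *A preference $u\in\mathcal U$ is* singular *if it is strictly quasiconcave and, for both $E=e$ and $E=r$,*
$$\limsup_{s\to t}\left|\log\frac{E(a,s)-E(a,t)}{E(b,s)-E(b,t)}\right|=\infty\tag{4}$$
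*for all $t>0$ and all distinct $a,b\in\Delta$.*

In words, the gaps between an indifference surface and its neighbors, measured at two different places, are never comparable. The property is unaffected by a homeomorphic relabeling of the levels.

**Theorem 1** *The singular preferences form a dense $G_\delta$ subset of $\mathcal U$. If $u$ is singular and $f$ is any index, then:*

1. *for each $t>0$ there is at most one $p\in\Delta$ such that $(p,e(p,t))$ is a Roy point;*
2. *each indifference surface contains at most one bundle $x\gg0$ at which $f\circ u$ has a nonzero Gateaux gradient;*
3. *both $f\circ v$ and $f\circ u$ have zero Fréchet derivative almost everywhere;*
4. *if $f$ is continuous, then $0\in\partial_C(f\circ u)(x)$ for all $x\gg0$.*

Point 1 cannot be improved. Demand is single-valued, so by Lemma 1 the money metric at $p$ has $(p,w)$ as a Roy point for every $w$. Point 3 does not follow formally from points 1 and 2: in Katok's example, a set of full measure meets each leaf at most once.

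**Proof** There are four steps.

(i) *Category.* A quasiconcave $u$ fails to be strictly quasiconcave exactly when, for some $k$, there are $x,y\in[0,k]^n$ with
$$\|x-y\|\ge1/k\quad\text{and}\quad u((x+y)/2)\le\min\{u(x),u(y)\}.$$
Condition (4) fails for $E$ exactly when, for some $k$, there are $t\in[2/k,k]$ and $a,b\in\Delta$, with all coordinates at least $1/k$ and $\|a-b\|\ge1/k$, such that
$$k^{-1}|E(b,t+\tau)-E(b,t)|\le|E(a,t+\tau)-E(a,t)|\le k|E(b,t+\tau)-E(b,t)|$$
for all $|\tau|\le1/k$. By compactness and joint continuity, for fixed $k$ each of these conditions defines a closed subset of $\mathcal U$. So the singular preferences form a $G_\delta$ set. Their density is proved in Theorem 2 below.

(ii) *Points 1 and 2.* If $t\in A_p(f)\cap A_q(f)$, the quotient in (4), with $E=e$, $a=p$ and $b=q$, converges to $D_qf(t)/D_pf(t)\in(0,\infty)$. Hence the sets $A_p(f)$, for $p\in\Delta$, are pairwise disjoint. Point 1 follows from Lemma 1.

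Define $A'_a(f)$ like $A_a(f)$, with $r$ in place of $e$. These sets are pairwise disjoint for the same reason. Suppose that $f\circ u$ has a nonzero gradient $\xi$ at $x=r(a,t)a$. Then $\xi\ge0$ by monotonicity, so the radial derivative $\langle a,\xi\rangle$ is positive and $t\in A'_a(f)$. This gives point 2.

(iii) *Point 3.* Since $\nu_f$ is $\sigma$-finite, only countably many of the disjoint sets $A_p(f)$ have positive $\nu_f$-measure. For every other $p\in\Delta$, (3) gives $\mu_p(A_p(f))=0$, so $\partial_w(f\circ v)(p,w)=0$ for almost every $w$. By homogeneity and Fubini's theorem, $\partial_w(f\circ v)=0$ almost everywhere. By (2), the whole gradient vanishes at almost every point of differentiability.

The same argument with $r$ shows that the radial derivative of $f\circ u$ vanishes almost everywhere. A nonnegative gradient whose radial component at $x\gg0$ is zero must be zero.

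(iv) *Point 4.* Let $g=f\circ u$ and $x\gg0$. Take points $x_k\to x$ at which $g$ has zero Fréchet derivative. Given $y$ and $\varepsilon$, choose $\tau_k\downarrow0$ such that $g(x_k+\tau_ky')-g(x_k)\le\tau_k/k$ whenever $\|y'-y\|<\varepsilon$. Then $g^\downarrow(x;y)\le0$ for all $y$, that is, $0\in\partial_Cg(x)$. ∎

Step (iii) shows that an index can serve a positive measure of wealth levels at only countably many prices in $\Delta$. This too is sharp. Given any sequence $p_k\in\Delta$, the index $f=\sum_k2^{-k}e(p_k,\cdot)$ satisfies $\mu_{p_k}\ll\nu_f$. By (3) and Lemma 1, $(p_k,w)\in R(f)$ for every $k$ and almost every $w$.

## 4 Singular preferences with analytic indifference surfaces

A *non-Lipschitz modulus* is a concave increasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$ and $\omega(\delta)/\delta\to\infty$ as $\delta\downarrow0$.

**Theorem 2** *Let $\omega$ be a non-Lipschitz modulus. The singular preferences with the following two properties are dense in $\mathcal U$:*

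1. *in $\mathbb R^n_{++}$, each indifference surface is a real analytic hypersurface with nowhere vanishing Gaussian curvature;*
2. *demand takes values in $\mathbb R^n_{++}$ and, for each compact set of budgets, there is $C$ such that on that set*
$$\|d(p,w)-d(p',w')\|\le C\,\omega(\|p-p'\|+|w-w'|).$$

The proof rests on two lemmas.

### 4.1 A Riesz product

Let $Q=[0,1]^n$. For a smooth function $F$, let $\|F\|_*$ be the maximum over $Q$ of $|F|$, $\|\nabla F\|$ and the operator norm of the Hessian.

**Lemma 3** *Let $\omega$ be a non-Lipschitz modulus and $\varepsilon>0$. There is a continuous function $S:\mathbb R^n\times\mathbb R\to\mathbb R$, real analytic in its first argument, such that, with $S_{t,s}(z)=S(z,s)-S(z,t)$:*

(a) *$\|S(\cdot,t)-t\|_*\le\varepsilon$ for all $t$, and $S_{t,s}>0$ on $Q$ when $s>t$;*

(b) *there is $\ell>0$ such that $\|\nabla S_{t,s}(z)\|\le\omega(|S_{t,s}(z)|)$ whenever $z\in Q$ and $|s-t|<\ell$;*

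(c) *for all $t$ and all distinct $z,z'\in Q$,*
$$\limsup_{s\to t}\left|\log\frac{S_{t,s}(z)}{S_{t,s}(z')}\right|=\infty.$$

**Proof** Let $a_1,a_2,\dots$ enumerate the polynomials with rational coefficients that map $Q$ into $(-1,1)$. Let $\ell_1>\ell_2>\cdots$ be negative powers of $2$, to be chosen below. A *$j$-cell* is an interval $[k\ell_j,(k+1)\ell_j)$ with $k\in\mathbb Z$. Put $\rho_j(t)=(-1)^{\lfloor t/\ell_j\rfloor}$ and
$$P_j(z,t)=\prod_{i\le j}\bigl(1+a_i(z)\rho_i(t)\bigr),\qquad S_j(z,t)=\int_0^tP_j(z,\tau)\,d\tau,$$
with $P_0=1$. On each $(j-1)$-cell, $P_{j-1}(z,\cdot)$ is constant and $\rho_j$ has integral zero. Hence
$$S_j(z,t)-S_{j-1}(z,t)=a_j(z)P_{j-1}(z,t)\int_0^t\rho_j.\tag{5}$$
The last integral lies in $[0,\ell_j]$ and vanishes at the multiples of $2\ell_j$. The factor in front of it is one of the finitely many polynomials $a_j\prod_{i<j}(1\pm a_i)$, which do not depend on the lengths. The constants
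$$c_j=\prod_{i\le j}\Bigl(1-\max_Q|a_i|\Bigr),\qquad L_j=\sum_{i\le j}\frac{\max_Q\|\nabla a_i\|}{1-\max_Q|a_i|}$$
do not depend on the lengths either. On $Q$ we have $c_j\le P_j\le2^j$ and $\|\nabla P_j\|\le L_jP_j$.

We can thus choose the $\ell_j$ recursively, so small that for all $t$ we have $|S_j(z,t)-S_{j-1}(z,t)|\le2^{-j}$ on $\{z\in\mathbb C^n:\|z\|\le j\}$ and
$$\|S_j(\cdot,t)-S_{j-1}(\cdot,t)\|_*\le4^{-j}\min\{\varepsilon,c_1\ell_1,\dots,c_{j-1}\ell_{j-1}\},\tag{6}$$
$$\omega(\delta)\ge(2L_{j+1}+1)\delta\qquad\forall\delta\in[0,2^{j+1}\ell_j].\tag{7}$$
Then $S_j$ converges to a continuous function $S$ that is entire in $z$, and (6) gives the bound in (a). By (5), $S=S_j$ at the endpoints of $j$-cells. So the increment of $S(z,\cdot)$ over the $j$-cell containing $t$ equals $\ell_jP_j(z,t)$.

Let $j\ge1$ and $s-t\ge\ell_j$, and put $T=S_j(\cdot,s)-S_j(\cdot,t)$. On $Q$ we have $T\ge c_j\ell_j$ and $\|\nabla T\|\le L_jT$. By (6), $\|S_{t,s}-T\|_*\le c_j\ell_j/6$. Therefore, on $Q$,
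$$S_{t,s}\ge\tfrac56T>0\qquad\text{and}\qquad\|\nabla S_{t,s}\|\le(2L_j+1)S_{t,s}.\tag{8}$$
This completes (a).

If $\ell_{j+1}\le s-t<\ell_j$, then $[t,s]$ is covered by two $j$-cells, so $S_{t,s}\le2^{j+1}\ell_j$ on $Q$. Now (8), with $j+1$ in place of $j$, and (7) give (b) with $\ell=\ell_1$.

Suppose that (c) fails, so that $S_{t,s}(z)/S_{t,s}(z')\in[1/K,K]$ for all $s\ne t$ near $t$. Splitting at $t$ the $j$-cell that contains it, we get $P_j(z,t)/P_j(z',t)\in[1/K,K]$ for all large $j$. Thus, for all large $j$,
$$K^{-2}\le\frac{1+a_j(z)\rho_j(t)}{1+a_j(z')\rho_j(t)}\le K^2.$$
By the Weierstrass approximation theorem, $a_j(z)\to1$ and $a_j(z')\to-1$ along a subsequence. Along it the quotient leaves $[K^{-2},K^2]$, whatever the signs $\rho_j(t)$. This is a contradiction. ∎

### 4.2 Concave approximation

**Lemma 4** *Let $u_0\in\mathcal U$ and $m,\gamma>0$. There are $\kappa>0$ and a concave, nondecreasing, Lipschitz and real analytic function $\psi:\mathbb R^n\to\mathbb R$ such that, for $x,y\in[0,m]^n$,*
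$$u_0(x)\ge u_0(y)+2\gamma\implies\psi(x)\ge\psi(y)+\kappa.$$

**Proof** Fix an integer $N\ge m/\gamma$. For $1\le j\le N$, let $U_j=\{u_0\ge j\gamma\}$ and
$$\sigma_j(x)=\min\{\tau\ge0:x+\tau\mathbf 1\in U_j\}\qquad\forall x\in\mathbb R^n.$$
Each $\sigma_j$ is convex, nonincreasing and Lipschitz, and vanishes exactly on $U_j$. On the cube, $\sigma_j\le N\gamma$. By compactness, there is $c>0$ such that $\sigma_j(y)\ge c$ whenever $y$ is in the cube and $u_0(y)\le(j-1)\gamma$.

Let $M=\max\{1,2N^2\gamma/c\}$ and $\psi_1=-\sum_jM^{-j}\sigma_j$. Suppose that $u_0(x)\ge u_0(y)+2\gamma$, and let $j=\lfloor u_0(x)/\gamma\rfloor$. Then $\psi_1(x)\ge-N^2\gamma M^{-j-1}$ and $\psi_1(y)\le-cM^{-j}$. So $\psi_1(x)-\psi_1(y)\ge cM^{-N}/2$. Take for $\psi$ the convolution of $\psi_1$ with a sufficiently concentrated Gaussian. ∎

### 4.3 Proof of Theorem 2

Replacing $\omega(\delta)$ with $\min\{\omega(\delta),\delta^{3/4}\}$, we may assume that $\omega(\delta)\le\delta^{3/4}$. Fix $u_0$, $m$ and $\gamma$, and take $\psi$ and $\kappa$ from Lemma 4. Let $0<\eta<\kappa/(2n)$, and take $S$ from Lemma 3 with $\varepsilon=\eta/4$.

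(i) *Construction.* Define $z:\mathbb R^n_+\to Q$ by $z_i(x)=1-\exp(-\sqrt{x_i})$, and put
$$\Phi_t(z)=\eta\sum_i\Bigl(z_i-\frac{z_i^2}4\Bigr)-S(z,t),\qquad\phi_t(x)=\psi(x)+\Phi_t(z(x)).$$
On $Q$, the function $\Phi_t$ is concave and its partial derivatives are at least $\eta/4$. Hence $\phi_t$ is strictly concave and strictly increasing on $\mathbb R^n_+$, and real analytic on $\mathbb R^n_{++}$. On each compact set $K\subseteq\mathbb R^n_{++}$ there are $c,C>0$, independent of $t$, such that
$$c\le\partial_i\phi_t\le C,\qquad-CI\le\nabla^2\phi_t\le-cI.\tag{9}$$

The map $t\mapsto\phi_t(x)$ is a decreasing homeomorphism of $\mathbb R$. Let $\tilde u(x)$ be its zero. Then $\tilde u(x)-t$ has the sign of $\phi_t(x)$, so $\tilde u$ is continuous, strictly increasing and strictly quasiconcave. By (9), its level surfaces satisfy point 1.

Let $u\in\mathcal U$ represent the same preference as $\tilde u$. If $x\in[0,m]^n$ and $\tau=u(x)$, then $\tau\le m$ and $\tilde u(x)=\tilde u(\tau\mathbf 1)$. Since $|\tilde u-\psi|\le n\eta<\kappa/2$, Lemma 4 gives $|u_0(x)-\tau|<2\gamma$. So $u$ is within $2\gamma$ of $u_0$ on $[0,m]^n$. It remains to check point 2 and condition (4). From now on we label levels by the values of $\tilde u$.

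(ii) *Interior demand.* Demand is single-valued, hence continuous. Suppose that a demanded bundle $x$, of level $t$, has $x_i=0$. Shift $\tau$ units of wealth to good $i$ from a good that is bought. The gain in $\phi_t$ is at least a constant times $\sqrt\tau$, while the loss is $O(\tau)$. This contradicts optimality, so $x\gg0$.

(iii) *The modulus.* Fix a compact set of budgets. Their demands lie in a compact convex set $K\subseteq\mathbb R^n_{++}$. Below, constants depend only on these sets. For two of the budgets, let
$$x=d(p,w),\quad y=d(p',w'),\quad t=\tilde u(x),\quad s=\tilde u(y),\quad\delta=\|p-p'\|+|w-w'|.$$
Put $F=\phi_t-\phi_s=S_{t,s}\circ z$ and $D=|F(x)|$. It suffices to consider small $\delta$. By uniform continuity, $|s-t|$ and $D$ are then small, and Lemma 3(b) gives $\|\nabla F(x)\|\le C\omega(D)$.

The first order conditions are $\nabla\phi_t(x)=\lambda p$ and $\nabla\phi_s(y)=\lambda'p'$. By (9), $\lambda$ and $\lambda'$ range in a compact subset of $(0,\infty)$. Subtracting,
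$$(\lambda-\lambda')p+\lambda'(p-p')=\nabla F(x)+\nabla\phi_s(x)-\nabla\phi_s(y).\tag{10}$$
Taking norms gives $|\lambda-\lambda'|\le C(\delta+\omega(D)+\|x-y\|)$. The budget equalities show that $\langle y-x,p\rangle$ and $\langle y-x,p'\rangle$ are $O(\delta)$. Pairing (10) with $y-x$ and using (9), we obtain
$$c\|x-y\|^2\le C\delta|\lambda-\lambda'|+C(\delta+\omega(D))\|x-y\|\le C'(\delta+\omega(D))(\delta+\|x-y\|).$$
It follows that
$$\|x-y\|\le C(\delta+\omega(D)).\tag{11}$$

Since $\phi_t(x)=\phi_s(y)=0$, we have $F(x)=\phi_s(y)-\phi_s(x)$. By Taylor's formula at $y$, (11) and $\omega(D)^2\le D^{3/2}$,
$$F(x)=\lambda'\langle y-x,p'\rangle+O(\delta^2+D^{3/2}).\tag{12}$$
As $D$ is small, (12) yields $D\le C\delta$. Then (11) and the concavity of $\omega$ give $\|x-y\|\le C\omega(\delta)$, which is point 2.

(iv) *Singularity.* Take $p'=p\in\Delta$ in (12). Then $\langle y-x,p\rangle=e(p,s)-e(p,t)$, and this number has absolute value $\delta$. So
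$$S_{t,s}(z(x))=\bigl(\lambda'+O(\delta^{1/2})\bigr)\bigl(e(p,s)-e(p,t)\bigr).$$
Thus, as $s\to t$, the ratio of $e(p,s)-e(p,t)$ to $S_{t,s}(z(x))$ stays in a compact subset of $(0,\infty)$. By the first order condition, distinct prices in $\Delta$ give distinct bundles $x$ of level $t$. Since $z$ is injective, Lemma 3(c) gives (4) for $e$.

Finally, let $a\in\Delta$, $x=r(a,t)a$ and $y=r(a,s)a$. By the mean value theorem,
$$S_{t,s}(z(x))=\phi_s(y)-\phi_s(x)=\bigl(r(a,s)-r(a,t)\bigr)\langle a,\nabla\phi_s(x')\rangle$$
for some $x'$ between $x$ and $y$. By (9) and Lemma 3(c), condition (4) holds for $r$ too. ∎

## 5 When the identity can be recovered

### 5.1 The average money metric

Let $\pi$ be the uniform probability on $\Delta$. Since $e(p,t)\le t$ for $p\in\Delta$, the formula
$$\bar e(t)=\int_\Delta e(p,t)\,\pi(dp)$$
defines a continuous index. Its Stieltjes measure is $\bar\mu=\int\mu_p\,\pi(dp)$. The utility $\bar e\circ u$ assigns to a bundle the average cost of doing as well as that bundle, so it depends only on the preference.

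**Theorem 3** *Let $u\in\mathcal U$. For every index $f$, the set $R(f)\setminus R(\bar e)$ is null. Moreover, the following statements are equivalent:*

(i) *for some index, almost every budget is a Roy point;*

(ii) *almost every budget is a Roy point of $\bar e$;*

(iii) *$\mu_p\ll\bar\mu$ for almost every $p$.*

**Proof** By Lebesgue's decomposition, there is a Borel set $N$ with $\bar\mu(N)=0$ such that $\nu_f|_{N^c}\ll\bar\mu$. For almost every $p$ we have $\mu_p(N)=0$. For such $p$, the first part of (3) gives
$$\mu_p|_{A_p(f)}\ll\nu_f|_{N^c}\ll\bar\mu.$$
The second part of (3), applied to $\bar e$, gives $\mu_p|_{A_p(\bar e)^c}\perp\bar\mu$. Hence $\mu_p(A_p(f)\setminus A_p(\bar e))=0$. By Lemma 1 and Fubini's theorem, $R(f)\setminus R(\bar e)$ is null. In particular, (i) and (ii) are equivalent.

By Lemmas 1 and 2, statement (ii) means that $\mu_p(A_p(\bar e)^c)=0$ for almost every $p$. By (3), this is (iii). ∎

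### 5.2 Engel curves

When demand is single-valued, let $L(p;a,b)\in[0,\infty]$ be the length of the Engel curve $w\mapsto d(p,w)$ over $[a,b]$. It is lower semicontinuous in $p$. We write $h(p,t)=d(p,e(p,t))$ for the compensated demand.

**Theorem 4** *Let $u\in\mathcal U$ have single-valued demand. If $L(\cdot;a,b)$ is locally integrable on $\mathbb R^n_{++}$ for all $0<a<b$, then almost every budget is a Roy point of $\bar e$.*

The hypothesis holds when demand is locally Lipschitz in wealth. It also holds when all goods are normal, since then $L(p;a,b)\le(b-a)/\min_ip_i$. By Theorems 1 and 2, finite length cannot be replaced with finite $\alpha$-variation for all $\alpha>1$, even locally uniformly in $p$. To see this, take $\omega(\delta)=\delta\log(1/\delta)$ near $0$.

**Proof** Fix a compact interval $T\subseteq(0,\infty)$, and let $\Lambda(p)$ be the length of $h(p,\cdot)$ over $T$. Since $e$ is continuous, $\Lambda$ is locally integrable. As $h(p,t)$ is a supergradient of $e(\cdot,t)$,
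$$e(q,t)-e(p,t)=\int_0^1\langle h(p+\theta(q-p),t),q-p\rangle\,d\theta.$$
Taking variations in $t$, we get, for every Borel set $B\subseteq T$,
$$|\mu_q(B)-\mu_p(B)|\le\|q-p\|\int_0^1\Lambda(p+\theta(q-p))\,d\theta.\tag{13}$$

Let $p$ be a Lebesgue point of $\Lambda$. The averages of $\Lambda$ over small balls centered at $p$ are bounded by some $M$. If $\bar\mu(B)=0$, then, by homogeneity, $\mu_q(B)=0$ for almost every $q\in\mathbb R^n_{++}$. Averaging (13) over the ball $\|q-p\|<\rho$ gives $\mu_p(B)\le\rho M$ for all small $\rho$. Hence $\mu_p(B)=0$.

Thus $\mu_p|_T\ll\bar\mu$ at every Lebesgue point of $\Lambda$. Exhaust $(0,\infty)$ by countably many intervals $T$ and apply Theorem 3. ∎

### 5.3 Giffen goods

Our last result needs no bound on income effects.

**Theorem 5** *Let $u\in\mathcal U$ be strictly quasiconcave, with demand in $\mathbb R^n_{++}$. Suppose that $d_i$ is nonincreasing in $p_i$ for every $i$. If $f=e(\bar p,\cdot)$ is any money metric, then almost every budget is a Roy point of $f$. Moreover, $g=f\circ u$ is locally Lipschitz on $\mathbb R^n_{++}$, has no Clarke critical point there, and satisfies (1) at every $x\gg0$.*

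**Proof** There are three steps.

(i) *Raising one price.* Let $p'$ be obtained from $p$ by raising the $i$-th price from $\alpha$ to $\beta$. We suppress the other prices and write $E_t(a)=e(a,t)$ for $a\in[\alpha,\beta]$. This function is concave, and $E_t'(a)=d_i(a,E_t(a))>0$. So its inverse $G_t$ satisfies
$$G_t'(w)=1/d_i(G_t(w),w).$$

Let $s>t$ be so close to $t$ that $E_s(\alpha)<E_t(\beta)$. On $[E_s(\alpha),E_t(\beta)]$ we have $G_s<G_t$. Since $d_i$ is nonincreasing in its own price, $G_s'\le G_t'$ there. Hence $G_t-G_s$ is nondecreasing on this interval. Comparing its values at the endpoints gives
$$\alpha'-\alpha\le\beta-\beta',\qquad\text{where }\alpha'=G_t(E_s(\alpha))\text{ and }\beta'=G_s(E_t(\beta)).$$
By concavity,
$$E_s(\alpha)-E_t(\alpha)=E_t(\alpha')-E_t(\alpha)\le E_t'(\alpha)(\alpha'-\alpha),$$
$$E_s(\beta)-E_t(\beta)=E_s(\beta)-E_s(\beta')\ge E_s'(\beta)(\beta-\beta').$$
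Therefore
$$\frac{e(p,s)-e(p,t)}{h_i(p,t)}\le\frac{e(p',s)-e(p',t)}{h_i(p',s)}.\tag{14}$$

(ii) *Comparing all prices.* The function $h$ is continuous and strictly positive. Subdividing intervals of levels and summing (14), we get $\mu_p\le C\mu_{p'}$ on each compact interval $T\subseteq(0,\infty)$. The constant is uniform for $p$ and $p'$ in a compact set.

Given $p$ and $q$, we can pass from $p$ to a multiple $\lambda q\gg p$ by raising one price at a time, and $\mu_{\lambda q}=\lambda\mu_q$. So, for $p$ in a compact subset of $\mathbb R^n_{++}$,
$$C^{-1}\nu_f\le\mu_p\le C\nu_f\quad\text{on }T.\tag{15}$$
By (3) and Lemma 1, almost every budget is a Roy point of $f$.

(iii) *The direct utility.* Let $K\subseteq\mathbb R^n_{++}$ be a closed ball. Say that $p\ge0$, with $\sum_ip_i=1$, *supports* $x\in K$ if $u(y)\ge u(x)$ implies $\langle y,p\rangle\ge\langle x,p\rangle$. Each $x\in K$ has a supporting price, and by continuity and monotonicity the set of such pairs $(x,p)$ is compact. Strict quasiconcavity gives $u(x+\mathbf 1_i)>u(x)$, so $p_i>0$. Hence the supporting prices form a compact subset of $\Delta$.

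Let $x,y\in K$, with $t=u(x)<s=u(y)$, be supported by $p$ and $q$. Then
$$e(p,s)-e(p,t)\le\langle y-x,p\rangle\quad\text{and}\quad e(q,s)-e(q,t)\ge\langle y-x,q\rangle.$$
By (15),
$$C^{-1}\langle y-x,q\rangle\le g(y)-g(x)\le C\langle y-x,p\rangle.$$
The second inequality shows that $g$ is Lipschitz on $K$. The first, with $y=x+\tau\mathbf 1$, shows that $g^\downarrow(x;\mathbf 1)\ge1/C$ in the interior of $K$. So $0\notin\partial_Cg(x)$, and (1) follows from [2, Corollary 1]. ∎

Step (i) is local and involves a single good, which gives a final consequence.

**Corollary 1** *Let $u$ be singular with demand in $\mathbb R^n_{++}$, as in Theorem 2. Then there is no good $i$ and no nonempty open box of budgets on which $d_i$ is nonincreasing in $p_i$.*

**Proof** Otherwise, take $(p,w)$ in the box and raise $p_i$ slightly to obtain $p'$. Then (14) holds for nearby levels $t<s$ around $v(p,w)$, so $\mu_p\ll\mu_{p'}$ on an interval. But $p$ and $p'$ are not proportional, so (4) gives $A_p(e(p',\cdot))=\emptyset$. By (3), $\mu_p\perp\mu_{p'}$. This is impossible, since $\mu_p$ charges every interval. ∎
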